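\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\pl}{\underline{p}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\tn}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\textbf{Inference on Breakdown Frontiers\\ without Density Assumptions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

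\begin{abstract}
Masten and Poirier (2020) study how far random assignment and rank invariance can be relaxed, by amounts $c$ and $t$, before a conclusion about the share who benefit from treatment is lost. Their limit theorem for the estimated frontier concerns a finite grid of $c$. It assumes compact support, continuous positive densities, and a no-tangency condition. We drop these three assumptions. We keep continuous outcomes, finitely many covariate cells, and $c$ below the smallest propensity score. For every such distribution, the same estimator has a $\sqrt N$ limit law at almost every point, and it converges as a process in the topology of convergence in measure. Where the frontier is nondegenerate, we characterize convergence in $L^1$. Under uniform bounds on overlap and cell probabilities, the entire frontier is estimated at rate $N^{-1/2}$ in $L^1$ and at the minimax rate $N^{-1/3}$ in a L\'evy distance. We give a lower confidence band that attains both rates and is valid in every finite sample. We also correct two earlier claims. The $\sqrt N$ limit can fail at isolated values of $c$ under the original assumptions, and the lower bound that defines the frontier is sharp for all data distributions if and only if $2c+t\le1$.
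\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a study concludes that at least half of a population gains from a treatment. Typically this rests on two assumptions: treatment is as good as randomly assigned, and it preserves ranks. \cite{MP20}, henceforth MP, index failures of the first assumption by a number $c$ and failures of the second by a number $t$. The \emph{breakdown frontier} gives, for each $c$, the largest $t$ at which the conclusion survives.

MP's main inferential result, their theorem 2, says that the plug-in frontier converges in distribution at rate $\sqrt N$ on a finite grid.\footnote{We number their results and assumptions as in arXiv:1705.04765.} It assumes compactly supported outcomes with continuous densities bounded away from zero (MP-A5). It also assumes that certain differences of quantile functions have finitely many critical points, none of them at the threshold of interest (MP-A6). The first condition excludes normal and lognormal outcomes, and the second is hard to check. In this paper we ask what can be learned about the whole frontier without either. Like MP, we take outcomes to be continuously distributed, covariates to have finite support, and $c$ to be smaller than every propensity score.

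\subsection*{A rank representation}

Within a covariate cell, sort treated and untreated units together by outcome. Let $\gamma(u)$ measure how underrepresented the treated are below pooled rank $u\le1/2$, or how overrepresented they are above rank $u>1/2$. We show that the lower bound on the share who benefit under rank invariance is the length of the set $\{u:\gamma(u)>c\}$. Thus one curve governs every value of $c$. This curve is always locally Lipschitz, which is what allows us to do without densities.

\subsection*{Estimation and inference}

Theorem \ref{thm:limit} is our extension of MP's limit theorem. For every distribution in the class above, the $\sqrt N$ limit exists for all $c$ outside a null set, except at points where the frontier formula reads $0/0$. The estimator also converges as a process over the continuum, in the topology of convergence in measure. On an interval where the frontier is nondegenerate, and subject to an endpoint condition, it converges in $L^1$ if and only if the rank invariance bound is absolutely continuous in $c$.

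Theorems \ref{thm:rate} and \ref{thm:band} cover every $c$, including the exceptional ones. Given uniform bounds on overlap and cell probabilities, the estimator is within order $N^{-1/2}$ of the truth in $L^1$, and within order $N^{-1/3}$ in a L\'evy distance. A lower confidence band attains both rates and has correct coverage at every sample size. It uses no grid, bandwidth, or bootstrap step size.

Theorem \ref{thm:lower} shows that no estimator improves on $N^{-1/3}$, even under MP-A5. The same example shows that the exceptional set in theorem \ref{thm:limit} cannot be removed. It satisfies all of MP's assumptions, yet their estimator is not $\sqrt N$-consistent at one value of $c$.

\subsection*{Sharpness}

MP's theorem 1 states that their bounds are sharp for all $(c,t)$. Theorem \ref{thm:sharp} shows that the lower bound, which defines the frontier, is always sharp when $2c+t\le1$ and can fail to be sharp whenever $2c+t>1$. In the latter region their frontier is valid but may be conservative. We do not find a closed form for the sharp bound there, but our $N^{-1/3}$ results cover it too. Appendix \ref{sec:lit} discusses related work and appendix \ref{sec:proofs} contains the proofs.

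\section{Model and identification}\label{sec:model}

\subsection*{Setup}

We observe a treatment $X\in\{0,1\}$, a covariate $W\in\{1,\dots,K\}$, and $Y=Y_X$, where $Y_1$ and $Y_0$ are potential outcomes. Write $q_w=\Prob(W=w)$ and $p_{x|w}=\Prob(X=x\mid W=w)$. Fix $\Cb\in(0,1/2)$.

\begin{assumption}\label{a:data}
For all $x$ and $w$, $q_w>0$, $p_{x|w}>\Cb$, and $Y$ has a continuous cdf given $(X,W)=(x,w)$.
\end{assumption}

The outcome may be unbounded, have gaps in its support, or have no density. For $\eta>0$, let $\mathcal P_\eta$ contain the distributions that satisfy \ref{a:data} with $q_w\ge\eta$ and $p_{x|w}\ge\Cb+\eta$ for all $x,w$.

\subsection*{Identifying assumptions}

The parameter of interest is $\Prob(Y_1-Y_0>z)$ for a threshold $z\in\R$. For $c\in[0,\Cb]$ and $t\in[0,1]$, MP's model is as follows.

\begin{assumption}\label{a:model}
For $x=0,1$, $|\Prob(X=1\mid Y_x,W)-p_{1|W}|\le c$ almost surely. Given $W=w$, the copula of $(Y_1,Y_0)$ is $(1-t)\min\{u_1,u_0\}+tC_w(u_1,u_0)$ for some copula $C_w$.
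\end{assumption}

\subsection*{Partial identification}

We suppress $z$ throughout, and we suppress $w$ when working in one cell. Let $\tn u=\min\{u,1-u\}$ and
\[
G_x(y)=\Prob(Y-zX\le y,\,X=x\mid W=w),\qquad E_1(u)=p_1u-c\tn u,\qquad E_0(u)=p_0u+c\tn u .
\]
Inverses of nondecreasing functions are left-continuous inverses. Put $y_x(u)=G_x^{-1}(E_x(u))$ and
\begin{equation}\label{eq:lm}
\lambda_w(c)=\Leb\{u\in(0,1):y_1(u)>y_0(u)\},\qquad
m_w(c)=\sup_{y}\big[E_0^{-1}(G_0(y))-E_1^{-1}(G_1(y))\big].
\end{equation}
Let $\lambda=\sum_wq_w\lambda_w$ and $m=\sum_wq_wm_w$. MP's lower bound for the parameter, which they write as $1-\overline{\mathrm{DTE}}(z,c,t)$, is
\[
\theta(c,t)=(1-t)\lambda(c)+t\,m(c).
\]
Let $\theta^\sharp(c,t)$ be the infimum of the identified set under \ref{a:model}. Both functions are nonincreasing in $c$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose \ref{a:data} holds. Let $c\in[0,\Cb]$ and $t\in[0,1]$.
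\begin{enumerate}
\item[(a)] $0\le m(c)\le\lambda(c)$, and
\[
\theta(c,t)\le\theta^\sharp(c,t)\le\theta(c,t)+(2c+t-1)_+\,m(c).
\]
\item[(b)] Suppose $2c+t>1$, $K=1$, and $z=0$. For every $p_1\in(\Cb,1-\Cb)$ and $\epsilon>0$ there are smooth positive outcome densities on $[0,1]$ for which $m(c)\le1/2$ and
\[
\theta^\sharp(c,t)-\theta(c,t)\ge(2c+t-1)/2-\epsilon .
\]
\end{enumerate}
\end{theorem}

The threshold has a simple explanation. The worst case requires the latent propensity score to jump by $2c$ at the median rank. Units whose ranks are preserved have mass $1-t$, so they can carry a jump of at most $1-t$. Any excess must be carried by the other units. Their treatment status then restricts how their potential outcomes can be paired.

To describe $\theta^\sharp$ in general, call a law $S$ of $(U_1,U_0,X)$ a \emph{rank structure} for $(p,c,t)$ if:
\begin{itemize}
\item each $U_x$ is uniform on $(0,1)$, and $S(X=1)=p_1$;
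\item $|S(X=1\mid U_x)-p_1|\le c$ almost surely, for $x=0,1$;
\item the law of $(U_1,U_0)$ is at least $1-t$ times the uniform law on the diagonal.
\end{itemize}
Let $E_x^S(u)=S(U_x\le u,X=x)$. The proof of theorem \ref{thm:sharp} shows that $\theta^\sharp=\sum_wq_w\theta_w^\sharp$, where
\begin{equation}\label{eq:sharp}
\theta_w^\sharp(c,t)=\inf_S\;S\Big(G_1^{-1}\big(E_1^S(U_1)\big)>G_0^{-1}\big(E_0^S(U_0)\big)\Big).
\end{equation}

\subsection*{Breakdown frontiers}

For the conclusion $\Prob(Y_1-Y_0>z)\ge\pl$, MP's frontier is
\[
\BF(c,\pl)=\sup\{t\in[0,1]:\theta(c,t)\ge\pl\},\qquad \sup\emptyset=0 .
\]
When $\lambda(c)>m(c)$, this is $(\lambda(c)-\pl)/(\lambda(c)-m(c))$ truncated to $[0,1]$.

Within a cell, let $G=G_0+G_1$. The pooled rank $V=G(Y-zX)$ is uniform. Define
\[
R(u)=\Prob(V\le u,\,X=1\mid W=w),\qquad \gamma_w(u)=\frac{p_1u-R(u)}{\tn u}.
\]
Then $R(G(y))=G_1(y)$, and both $R(u)$ and $u-R(u)$ are nondecreasing. Hence $R$ has a derivative $r\in[0,1]$ almost everywhere, and $\gamma_w$ is locally Lipschitz on $(0,1)$.

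\begin{lemma}\label{lem:rank}
Under \ref{a:data}, $\lambda_w(c)=\Leb\{u:\gamma_w(u)>c\}$ for $0\le c<\min_xp_{x|w}$.
\end{lemma}

\section{Estimation and inference}\label{sec:inf}

\begin{assumption}\label{a:iid}
We observe $N$ independent draws of $(Y,X,W)$.
\end{assumption}

Hats denote plug-in estimators, which replace $(q,p,G_0,G_1)$ by sample frequencies in \eqref{eq:lm} and \eqref{eq:sharp}. Thus $\wh\BF$ is MP's estimator. In a cell with $n$ observations, sort the units by $Y_i-zX_i$, with treated units first in a tie. Let $\wh R$ interpolate linearly the values $\wh R(j/n)=n^{-1}\sum_{i\le j}X_{(i)}$, and put $\wh\gamma_w(u)=(\wh p_1u-\wh R(u))/\tn u$. The proof of lemma \ref{lem:rank} also gives
\begin{equation}\label{eq:lamhat}
\wh\lambda_w(c)=\Leb\{u:\wh\gamma_w(u)>c\}.
\end{equation}
If $c\ge\min_x\wh p_{x|w}$, we take \eqref{eq:lamhat} as a definition and set $\wh m_w(c)=\wh\theta^\sharp_w(c,t)=0$. Empty cells get weight zero.

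\subsection*{The limit distribution}

Fix $z$. Let $\G_{x,w}$ be the continuous Gaussian limit of the process
\[
u\mapsto\sqrt N\,(\wh\Prob-\Prob)(V\le u,\,X=x\mid W=w),
\]
and let $\Q$ be the joint limit of $\sqrt N(\wh q-q)$. Where $R$ is differentiable, put
\[
\zeta_w(u)=\frac{u\,\G_{1,w}(1)-(1-r(u))\,\G_{1,w}(u)+r(u)\,\G_{0,w}(u)}{\tn u}.
\]

\begin{definition}
A point $c\in[0,\Cb]$ is \emph{regular} if the following hold in every cell.
\begin{enumerate}
\item[(i)] At each $u\in(0,1)$ with $\gamma(u)=c$, $R$ is differentiable and neither one-sided derivative of $\gamma$ is zero.
\item[(ii)] $\tau(\delta)\to0$ as $\delta\downarrow0$, where
\[
\tau(\delta)=\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}\Leb\big\{u:\tn u\le\delta,\ |\gamma(u)-c|\le\epsilon\tn u^{-3/4}\big\}.
\]
\end{enumerate}
\end{definition}

Condition (ii) limits how long $\gamma$ stays near $c$ at extreme ranks. It permits infinitely many crossings. At a crossing $u$, let $\ell_u(h)$ be the derivative of $\gamma_w$ in direction $h$, and put
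\[
\psi_{w,u}(a)=\int_\R\big(\ind\{\ell_u(h)+a>0\}-\ind\{\ell_u(h)>0\}\big)\,dh .
\]
This equals $a/|\gamma_w'(u)|$ if $u\neq1/2$. For regular $c$, define
\begin{equation}\label{eq:L}
L(c)=\sum_w\Big[\Q_w\lambda_w(c)+q_w\sum_{u:\gamma_w(u)=c}\psi_{w,u}(\zeta_w(u))\Big],\qquad
\Theta(c,t)=(1-t)L(c)+tZ(c).
\end{equation}
Here $Z(c)$ is the limit of $\sqrt N(\wh m-m)(c)$, given in \eqref{eq:Z}. Finally, let
\[
B(c,\pl)=\frac{\Theta(c,\BF(c,\pl))}{\lambda(c)-m(c)}\qquad\text{if }m(c)<\pl<\lambda(c),
\]
and let $B=0$ if $\pl\notin[m(c),\lambda(c)]$. If $\pl=\lambda(c)>m(c)$, take the maximum of this ratio and zero. If $\pl=m(c)<\lambda(c)$, take the minimum.

\begin{theorem}[Limit distribution]\label{thm:limit}
Suppose \ref{a:data} and \ref{a:iid} hold. Fix $z$ and let $B_N=\sqrt N(\wh\BF-\BF)$.
\begin{enumerate}
\item[(a)] Almost every $c\in[0,\Cb]$ is regular. Under the assumptions of MP's theorem 2, every point of their grid is regular, except possibly the values $\gamma_w(0+)$ and $\gamma_w(1-)$, $w=1,\dots,K$.
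\item[(b)] For any finite set $\mathcal C$ of regular points, $\sqrt N(\wh\theta-\theta)\rightsquigarrow\Theta$ in $\ell^\infty(\mathcal C\times[0,1])$. Moreover, $B_N\rightsquigarrow B$ on any finite subset of $\mathcal C\times[0,1]$ that has no point with $\lambda(c)=m(c)=\pl$.
\item[(c)] $B_N\rightsquigarrow B$ in the space of measurable functions on $[0,\Cb]\times[0,1]$, with the topology of convergence in Lebesgue measure.
\item[(d)] Let $J=[c_1,c_2]\subseteq[0,\Cb]$. Suppose $\lambda>m$ almost everywhere on $J$, and $\Leb\{u:\gamma_w(u)\in\{c_1,c_2\}\}=0$ for each $w$. Then $B_N$ converges in distribution in $L^1(J\times[0,1])$ if and only if $\lambda$ is absolutely continuous on $J$. The limit is then $B$.
\end{enumerate}
\end{theorem}

By parts (a) and (b), a grid of $c$ drawn from any density consists of points with a $\sqrt N$ limit, with probability one. Neither MP-A5 nor MP-A6 is needed for this.

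\subsection*{Rates for the entire frontier}

The function $\lambda$ jumps at any level where some $\gamma_w$ is flat. We therefore compare bounds as the L\'evy metric compares cdfs, allowing a small horizontal shift.

\begin{definition}
Functions $f$ and $g$ of $(c,t)$ are \emph{$\epsilon$-close} on an interval $J$ if
\[
f(c+\epsilon,t)\le g(c,t)+\epsilon\qquad\text{and}\qquad g(c+\epsilon,t)\le f(c,t)+\epsilon
\]
whenever $c,c+\epsilon\in J$ and $t\in[0,1]$. By default $J=[0,\Cb]$.
\end{definition}

For $\wh\theta$ and $\theta$, closeness implies $\wh\BF(c+\epsilon,\pl+\epsilon)\le\BF(c,\pl)$ and $\BF(c+\epsilon,\pl+\epsilon)\le\wh\BF(c,\pl)$.

\begin{theorem}[Rates]\label{thm:rate}
Suppose \ref{a:iid} holds. For $\eta>0$ and $\alpha\in(0,1)$ there is a constant $k=k(\eta,\alpha)$ with the following property. For every $N$ and every distribution in $\mathcal P_\eta$, with probability at least $1-\alpha$ and for all $z$ at once:
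\begin{enumerate}
\item[(a)] $\wh\theta$ is $kN^{-1/3}$-close to $\theta$, and $\wh\theta^\sharp$ is $kN^{-1/3}$-close to $\theta^\sharp$;
\item[(b)] $\int_0^{\Cb}\int_0^1|\wh\BF-\BF|\,d\pl\,dc\le kN^{-1/2}$.
\end{enumerate}
For a fixed distribution satisfying \ref{a:data} and a fixed $z$, we also have:
\begin{enumerate}
\item[(c)] $\wh\theta$ is $O_p(N^{-1/2})$-close to $\theta$ on any closed interval $J\subseteq[0,\Cb]$ that contains no limit point of any $\gamma_w(u)$ as $u\to0$ or $u\to1$.
\end{enumerate}
\end{theorem}

Part (c) allows tangencies and flat pieces at interior ranks. The loss from $N^{-1/2}$ to $N^{-1/3}$ is thus due to the extreme ranks alone.

\subsection*{Uniform confidence bands}

Define
\[
b_n(v)=\min\{n^{-1/2}v^{1/4},\ n^{-1/3}v+n^{-2/3}\},\qquad \beta_n(u)=b_n(\tn u)/\tn u .
\]
The first term in $b_n$ yields the $N^{-1/2}$ rates, and the second yields $N^{-1/3}$ without a logarithmic factor. Let $H_n$ be the empirical cdf of $n$ independent uniforms. Let $\kappa_n$ be the $1-\alpha/(8K)$ quantile of
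\[
T^\circ_n=\sup_{0<v\le1}|H_n(v)-v|/b_n(v).
\]
This quantile can be simulated, and it is at most $(1280K/\alpha)^{1/2}$ by lemma \ref{lem:ep} below. In a cell with $n$ observations, set
\[
\lambda^L_w(c)=\Leb\{u:\wh\gamma_w(u)-2\kappa_n\beta_n(u)>c\},\qquad
m^L_w(c)=\Big(\wh m_w(c)-\frac{2\kappa_n}{\sqrt n}\sum_x\frac1{\wh p_{x|w}-c}\Big)_+ ,
\]
with $m_w^L(c)=0$ if $c\ge\min_x\wh p_{x|w}$. Let $s_N=\{\log(2^{K+1}/\alpha)/(2N)\}^{1/2}$. The band is
\[
\theta^L(c,t)=\sum_w\wh q_w\big[(1-t)\lambda_w^L(c)+t\,m_w^L(c)\big]-s_N,\qquad
\LB(c,\pl)=\sup\{t\in[0,1]:\theta^L(c,t)\ge\pl\}.
\]

\begin{theorem}[Confidence band]\label{thm:band}
Suppose \ref{a:data} and \ref{a:iid} hold.
\begin{enumerate}
\item[(a)] For every $N$, with probability at least $1-\alpha$, we have $\theta^L\le\theta\le\theta^\sharp$ and $\LB\le\BF$ simultaneously for all $c\in[0,\Cb]$, $t,\pl\in[0,1]$, and $z\in\R$.
\item[(b)] The statements about $(\wh\theta,\wh\BF)$ in theorem \ref{thm:rate} also hold for $(\theta^L,\LB)$, under the same conditions.
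\item[(c)] For fixed $z$ and any regular $c$ with $\lambda(c)>m(c)$, $\sup_{\pl}|\LB(c,\pl)-\BF(c,\pl)|=O_p(N^{-1/2})$.
\end{enumerate}
\end{theorem}

By part (a), the researcher may choose $z$ and $\pl$ after seeing the data. The band uses union bounds, so its coverage will generally exceed $1-\alpha$.

\section{Analytical illustration: The extreme ranks}\label{sec:ex}

Take $K=1$, $z=0$, and $d=\min\{\Cb/2,1/8\}$. Under the distribution $P_0$, let $Y$ be uniform on $[0,1]$ and
\[
\Prob(X=1\mid Y=u)=\tfrac12-d\,(1-u-\tfrac32u^2).
\]
Then $p_1=1/2$, both outcome densities are positive polynomials, and
\[
\gamma(u)=d\,(1+u/2)\max\{u,1-u\}.
\]
This curve falls from $\gamma(0+)=d$ until $u=1/2$ and then rises. It crosses the level $d$ once, transversally, at $u=\sqrt3-1$. Hence $\lambda(d)=2-\sqrt3$. At a small rank $u$, the curve is about $du/2$ below $d$, while the noise in $\wh\gamma(u)$ is of order $(Nu)^{-1/2}$. These two quantities balance at $u\asymp N^{-1/3}$.

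\begin{theorem}[Lower bound]\label{thm:lower}
\hfill
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1/2)$. There are $k>0$ and distributions $P_N$ such that, for large $N$, no estimator is $kN^{-1/3}$-close to $\theta$ with probability at least $1-\alpha$ under both $P_0$ and $P_N$. The same holds for $\theta^\sharp$. Each $P_N$ has $p_1=1/2$ and smooth outcome densities on $[0,1]$, which are at least $1/2$ and Lipschitz uniformly in $N$.
\item[(b)] $P_0$ satisfies the assumptions of MP's theorem 2 on the grid $\{d\}$, and $0<\BF(d,1/4)<1$.\footnote{We read the differentiability requirement in MP-A5 as applying on the support. Otherwise no distribution satisfies that assumption.} Nevertheless, for some $k>0$,
\[
\liminf_{N\to\infty}P_0\big(\wh\BF(d,1/4)-\BF(d,1/4)\ge kN^{-1/3}\big)>0 .
\]
\end{enumerate}
\end{theorem}

Adding an independent, uniformly distributed covariate places the distributions of part (a) in any nonempty $\mathcal P_\eta$. So $N^{-1/3}$ is the minimax rate over that class, and our band attains it. Part (b) shows that MP's theorem 2 needs an extra condition. By theorem \ref{thm:limit}, it is enough to exclude the endpoint values of the curves $\gamma_w$ from the grid.

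\section{Conclusion}

\subsection*{Summary}

With continuous outcomes, finitely many cells, and $c$ below the propensity scores, inference on this frontier needs no density assumptions. A $\sqrt N$ limit exists almost everywhere. The whole frontier can be estimated, and covered in finite samples, at the optimal L\'evy rate $N^{-1/3}$.

\subsection*{Open problems}

Our limit theory concerns MP's closed-form frontier. When $2c+t>1$ and $t<1$, our estimator of the sharp bound requires solving \eqref{eq:sharp}, and we have no formula or efficient algorithm for that problem. We also do not treat continuous covariates or values of $c$ above the smallest propensity score.

\appendix

\section{Related literature}\label{sec:lit}

We start with identification. The model, the bound $\theta$, and its validity are due to MP, who combine the quantile bounds of \cite{MP18} with those of \cite{Mak}. The shift coupling in our proof of theorem \ref{thm:sharp} adapts the classical one in \cite{FNS}. For unrestricted copulas, that is $t=1$, \cite{MPR} obtain sharp bounds by applying Makarov's inequality within each treatment arm. We use their device to prove theorem \ref{thm:sharp}(b). The threshold $2c+t=1$ and the size of the gap appear to be new.

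Several papers study inference at the corners of the assumption space. At $(c,t)=(0,1)$, \cite{FP} give pointwise limit theory, \cite{FGP} give asymptotic inference that is uniform in $z$, and \cite{RM} give finite-sample bounds. At $(0,0)$, $\wh\lambda$ is Galton's rank order statistic. \cite{BCM} show that its rate depends on the order of contact between two quantile functions, including contact at the endpoints. The mechanism behind theorem \ref{thm:lower}(b) is of this kind. To our knowledge, neither the almost everywhere limit theorem nor the minimax rate for the frontier was known.

The derivative at a smooth crossing is from \cite{CFG}, and MP treat the kink at $1/2$. \cite{CFL} develop related theory at regular values of smooth functions. We use a maximal inequality to control the extreme ranks, where the noise is unbounded and the crossings may accumulate. Theorem \ref{thm:limit}(d) parallels the result of \cite{BK} that the P-P process converges in $L^1$ exactly when the P-P curve is absolutely continuous. Our functional is different, since it is the distribution function of a weighted rank curve. The function $R$ is familiar from two-sample rank theory \cite{PS}, and lemma \ref{lem:ep} uses standard methods for weighted empirical processes \cite{SW}.

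Finally, some sensitivity analyses have different targets. \cite{MPZ} study inference on average effects under $c$-dependence using parametric first steps. \cite{Wang} treats a frontier for transported quantile effects as a level set, and derives Hausdorff rates under differentiability conditions. \cite{SL} give randomization inference on quantiles of individual effects in matched studies with hidden bias.

\section{Proofs}\label{sec:proofs}

\subsection*{Proofs for section \ref{sec:model}}

\begin{proof}[Proof of theorem \ref{thm:sharp}]
Assumption \ref{a:model} restricts each cell separately, so we work in one cell. After subtracting $z$ from $Y_1$ we may take $z=0$.

\emph{Step 1: Equation \eqref{eq:sharp}.} Under \ref{a:model}, the law of $Y_x$ is at most $(p_x-c)^{-1}dG_x$. Its cdf $F_x$ is therefore continuous, and the law $S$ of $(F_1(Y_1),F_0(Y_0),X)$ is a rank structure. We have $G_x=E_x^S\circ F_x$, where $E_x^S$ is continuous and strictly increasing. Hence $Y_x=G_x^{-1}(E_x^S(U_x))$ almost surely.

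Conversely, given a rank structure, define $Y_x$ by this formula. Then $\{Y_x\le y\}=\{E_x^S(U_x)\le G_x(y)\}$. So $S(Y_x\le y,X=x)=G_x(y)$, the rank of $Y_x$ is $U_x$, and \ref{a:model} holds. The laws of $Y_x$ in the two arms are mutually absolutely continuous, so MP's support conditions also hold whenever the data permit them.

\emph{Step 2: The lower bound.} Every rank structure satisfies $|E_x^S(u)-p_xu|\le c\tn u$. Hence $Y_1\ge y_1(U_1)$ and $Y_0\le y_0(U_0)$. For any uniform $U_1,U_0$ and any $y$,
\[
\Prob\big(y_1(U_1)>y_0(U_0)\big)\ge\Prob(y_0(U_0)\le y)-\Prob(y_1(U_1)\le y)=E_0^{-1}(G_0(y))-E_1^{-1}(G_1(y)).
\]
So the left side is at least $m$, and it equals $\lambda$ when $U_1=U_0$. This proves $m\le\lambda$ and $\theta\le\theta^\sharp$. Letting $y\to-\infty$ gives $m\ge0$.

\emph{Step 3: The upper bound.} First note that
\begin{equation}\label{eq:shift}
u_0\ge u_1+m\quad\text{implies}\quad y_1(u_1)\le y_0(u_0).
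\end{equation}
Indeed, at $y=y_0(u_0)$ we have $E_0^{-1}(G_0(y))\ge u_0$, and so $E_1^{-1}(G_1(y))\ge u_0-m\ge u_1$.

Let $\sigma$ be a measure on $(0,1)$ with density at most $\bar s$, distribution function $\Sigma$, and total mass $|\sigma|$. We claim that $\sigma$ can be coupled with itself so that $\{y_1(u_1)>y_0(u_0)\}$ has mass at most $\bar sm$. This is trivial if $\bar sm\ge|\sigma|$. Otherwise, push Lebesgue measure on $(0,|\sigma|)$ forward by
\[
\omega\mapsto(u_1,u_0)=\big(\Sigma^{-1}(\omega),\ \Sigma^{-1}((\omega+\bar sm)\bmod|\sigma|)\big).
\]
Because $\Sigma$ is $\bar s$-Lipschitz, $u_0\ge u_1+m$ unless the addition wraps around. That event has mass $\bar sm$, so \eqref{eq:shift} proves the claim.

Now let $e(u)$ equal $e_-=p_1-c$ for $u\le1/2$ and $e_+=p_1+c$ for $u>1/2$. The two intervals
\[
I_\pm=\big[\max\{0,e_\pm-1+t\},\ \min\{t,e_\pm\}\big]
\]
are nonempty, and the distance between them is $(2c+t-1)_+$. Choose $a_\pm\in I_\pm$ at this distance, and let $a(u)$ be the corresponding step function.

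On the diagonal, place treated mass with density $e-a\ge0$ and untreated mass with density $1-t-e+a\ge0$. Using the claim, add treated mass with both marginal densities $a$, and untreated mass with both marginal densities $t-a$. The result is a rank structure with $E_x^S=E_x$. Its value in \eqref{eq:sharp} is at most
\[
(1-t)\lambda+\big(\max a+\max(t-a)\big)m=\theta+|a_+-a_-|\,m .
\]

\emph{Step 4: Part (b).} Let $\epsilon\in(0,1/4)$. At $y=0,\frac14,\frac12,\frac34,1$, prescribe
\[
E_1^{-1}(G_1(y))=0,\ \epsilon,\ \tfrac12,\ \tfrac12+\epsilon,\ 1,\qquad
E_0^{-1}(G_0(y))=0,\ \tfrac12-\epsilon,\ \tfrac12,\ 1-\epsilon,\ 1 .
\]
Interpolate each $G_x$ smoothly with positive derivative. The values at $y=1/2$ imply $m\le1/2$, so $\theta\le1-t/2$.

In any model satisfying \ref{a:model}, step 2 gives $\Prob(Y_0\le\frac34)\ge1-\epsilon$ and $\Prob(Y_1\le\frac14)\le\epsilon$. Since $E_0(u)+E_1(u)=u$,
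\begin{align*}
\Prob(Y_1>Y_0,X=1)&\ge\Prob(Y_0\le\tfrac34,X=1)-G_1(\tfrac34)\ge1-\epsilon-G(\tfrac34)=(p_1+c)(\tfrac12-2\epsilon),\\
\Prob(Y_1>Y_0,X=0)&\ge G_0(\tfrac14)-\Prob(Y_1\le\tfrac14,X=0)\ge G(\tfrac14)-\epsilon=(p_0+c)(\tfrac12-2\epsilon).
\end{align*}
Adding these gives $\theta^\sharp-\theta\ge(2c+t-1)/2-4\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:rank} and equation \eqref{eq:lamhat}]
Fix $u\in(0,1)$ and choose $y$ with $G(y)=u$. Then
\begin{equation}\label{eq:GE}
G_1(y)=E_1(u)-\tn u(\gamma(u)-c),\qquad G_0(y)=E_0(u)+\tn u(\gamma(u)-c).
\end{equation}
If $\gamma(u)>c$, then $y_0(u)\le y<y_1(u)$. If $\gamma(u)<c$, then $y_1(u)\le y<y_0(u)$. If $\gamma(u)=c$, then $y_1(u)=y_0(u)=y$, unless some $G_x$ equals $E_x(u)$ on an interval. That happens for at most countably many $u$.

For the sample version, replace the $i$th sorted observation by mass $1/n$ spread uniformly on $(i-1,i]$. This continuous distribution has $\wh R$ as its function $R$. Whether a given treated unit strictly exceeds a given untreated unit is unchanged, so $\wh\lambda_w$ is unchanged. Now apply the first paragraph.
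\end{proof}

\subsection*{Proofs for section \ref{sec:inf}}

A \emph{half-line event} has the form $\{X=x,Y\le y\}$ or $\{X=x,Y>y\}$, with $y\in[-\infty,\infty]$. In a cell with $n=n_w\ge1$ observations, let $P$ and $\wh P$ be the true and empirical laws of $(Y,X)$. Define
\[
T_w=\sup_A|\wh P(A)-P(A)|/b_n(P(A)),
\]
where $A$ ranges over half-line events and $0/0=0$. This statistic does not depend on $z$. Half-line events form four nested families. By the probability integral transform, given $n_w=n$, the supremum over each family is stochastically at most $T_n^\circ$.

\begin{lemma}\label{lem:ep}
$\Prob(T_n^\circ>\kappa)\le160/\kappa^2$ for all $n\ge1$ and $\kappa>0$.
\end{lemma}

\begin{proof}
Apply Doob's inequality to the martingale $(H_n(v)-v)/(1-v)$. For $a\le1/2$ this gives $\Exp\sup_{v\le a}(H_n(v)-v)^2\le8a/n$. By symmetry about $1/2$, the bound $16a/n$ holds for every $a>0$.

Use Markov's inequality on the intervals $(2^{-j-1},2^{-j}]$, $j\ge0$. The probability that $|H_n(v)-v|$ ever exceeds $\kappa n^{-1/2}v^{1/4}$ is at most $16\sqrt2\,\kappa^{-2}\sum_j2^{-j/2}<80\kappa^{-2}$. Next use it on $(0,n^{-1/3}]$ and on $(2^jn^{-1/3},2^{j+1}n^{-1/3}]$, $j\ge0$. The probability of ever exceeding $\kappa(n^{-1/3}v+n^{-2/3})$ is at most $16\kappa^{-2}(1+\sum_j2^{1-j})=80\kappa^{-2}$.
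\end{proof}

\begin{lemma}\label{lem:env}
In a cell with $n\ge1$ observations, for all $z$, $u\in(0,1)$, and $c\in[0,\Cb]$ with $c<\min_x\wh p_x$,
\[
|\wh\gamma(u)-\gamma(u)|\le2T_w\beta_n(u),\qquad
|\wh m_w(c)-m_w(c)|\le\frac{2T_w}{\sqrt n}\sum_x\frac1{\wh p_x-c}.
\]
The first inequality needs no condition on $\wh p$.
\end{lemma}

\begin{proof}
Choose $y$ with $G(y)=u$. The function $\wh R$ has slopes in $[0,1]$, and $\wh R(\wh G(y))=\wh G_1(y)$. So $\wh R(u)$ lies between $\wh G_1(y)$ and $u-\wh G_0(y)$. Therefore $\wh R(u)-R(u)$ lies between $(\wh G_1-G_1)(y)$ and $(G_0-\wh G_0)(y)$. Since $G_x(y)\le u$ and $b_n$ is increasing, $|\wh R(u)-R(u)|\le T_wb_n(u)$. Also $u|\wh p_1-p_1|\le T_wun^{-1/2}\le T_wb_n(u)$. This proves the first inequality for $u\le1/2$.

For $u>1/2$, write $p_1u-R(u)=(p_1-R(u))-p_1(1-u)$. The error in $p_1-R(u)$ lies between the error in $p_1-G_1(y)$ and minus the error in $p_0-G_0(y)$. These are probabilities of half-line events and are at most $1-u$, so the same argument applies.

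For the second inequality, let $v=E_x^{-1}(G_x(y))$ and $\wh v=\wh E_x^{-1}(\wh G_x(y))$ for any $y$. Then
\[
(\wh p_x-c)|\wh v-v|\le|\wh E_x(\wh v)-\wh E_x(v)|=|\wh G_x(y)-G_x(y)-(\wh p_x-p_x)v|\le2T_wn^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:limit}]
\emph{Step 1: Almost every $c$ is regular.} Fix a cell. The point $1/2$ and the points where $R$ is not differentiable form a null set. Its image under the locally Lipschitz map $\gamma$ is null. The image of $\{\gamma'=0\}$ is null by the one-dimensional area formula. Outside these two images, (i) holds.

For $j\ge1$, let $\mu_j$ be the image under $\gamma$ of Lebesgue measure on $\{2^{-j-1}<\tn u\le2^{-j}\}$. It has mass $2^{-j}$. Put $\mu_j^*(c)=\sup_{h>0}\mu_j([c-h,c+h])/(2h)$. The Hardy--Littlewood inequality for finite measures gives $\Leb\{\mu_j^*>j^22^{-j}\}\le3/j^2$. By the Borel--Cantelli lemma, almost every $c$ has $\mu_j^*(c)\le j^22^{-j}$ for all large $j$. For such $c$ and large $i$,
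\[
\tau(2^{-i})\le\sum_{j\ge i}2\cdot2^{3(j+1)/4}j^22^{-j},
\]
which tends to zero as $i\to\infty$. This is (ii).

Now impose MP's assumptions. If $\gamma(u)=c$, then by \eqref{eq:GE} the point $y=G^{-1}(u)$ is interior to both supports. So $R$ is continuously differentiable near $u$. By \eqref{eq:GE} and the mean value theorem, as $v\to u$,
\begin{equation}\label{eq:mvt}
y_1(v)-y_0(v)=\tn v(\gamma(v)-c)\big(1/G_1'(y)+1/G_0'(y)+o(1)\big).
\end{equation}
MP-A6 requires $y_1-y_0$ to have nonzero one-sided derivatives at its zeros, so (i) follows. Under MP-A5, $r$ and hence $\gamma$ have limits at $0$ and $1$. If neither limit is $c$, then for small $\delta$ the set in (ii) has measure $O(\epsilon^{4/3})$. This proves (a).

\emph{Step 2: An almost sure representation.} By lemmas \ref{lem:ep} and \ref{lem:env},
\[
M_N=\max_w\sup_u\sqrt N\tn u^{3/4}|\wh\gamma_w(u)-\gamma_w(u)|
\]
is tight. By Donsker's theorem, the empirical processes that define $(\G,\Q)$ converge in distribution. Both $M_N$ and $\wh\theta$ are functions of these processes. Every subsequence has a further subsequence along which the processes and $M_N$ converge jointly. Our claimed limits depend only on $(\G,\Q)$, so it suffices to work along such a subsequence. By Skorohod's theorem we may assume that, almost surely, the processes converge uniformly and
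\begin{equation}\label{eq:M}
|\wh\gamma_w(u)-\gamma_w(u)|\le MN^{-1/2}\tn u^{-3/4}
\end{equation}
for some finite $M$ and all $u$, $w$, and large $N$. In steps 3 and 4 we fix one such path.

\emph{Step 3: The limit of $\wh\lambda$.} Fix a cell, a point $u$ where $R$ is differentiable, and $h\in\R$. Let $h'=h-\G_0(u)-\G_1(u)$ and $v_N=u+h'/\sqrt N$. The empirical frequency of $\{V\le v_N\}$ is $u+(h+o(1))/\sqrt N$. At that frequency, $\wh R$ equals the empirical frequency of $\{V\le v_N,X=1\}$, which is
\[
R(u)+\big(r(u)h'+\G_1(u)+o(1)\big)/\sqrt N .
\]
Since $\wh R$ is $1$-Lipschitz, $\sqrt N(\wh R-R)(u+h/\sqrt N)\to(1-r(u))\G_1(u)-r(u)\G_0(u)$. Therefore
\begin{equation}\label{eq:local}
\sqrt N(\wh\gamma-\gamma)(u+h/\sqrt N)\to\zeta(u),\qquad|\zeta(u)|\le M\tn u^{-3/4}.
\end{equation}

Let $c$ be regular. By (i), the solutions of $\gamma(u)=c$ are isolated. Choose a small $\delta$ such that neither $\delta$ nor $1-\delta$ is a solution. Then $[\delta,1-\delta]$ contains finitely many solutions. On that interval, $|\gamma-c|$ is at least a constant times the distance to the nearest one, and it is bounded away from zero if there are none. By \eqref{eq:M}, the indicators $\ind\{\wh\gamma>c\}$ and $\ind\{\gamma>c\}$ can differ there only within $O(N^{-1/2})$ of a solution. Substitute $u+h/\sqrt N$ around each solution $u$. Then \eqref{eq:local} and bounded convergence give
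\[
\sqrt N\int_\delta^{1-\delta}\big(\ind\{\wh\gamma>c\}-\ind\{\gamma>c\}\big)\to\sum_{\tn u>\delta,\ \gamma(u)=c}\psi_u(\zeta(u)).
\]
By \eqref{eq:M}, the ranks with $\tn u\le\delta$ contribute at most $M\tau(\delta)+o(1)$ in absolute value.

Each solution with $\tn u<\delta$ contributes an interval of length $(2+o(1))\epsilon\tn u^{-3/4}/|\gamma'(u)|$ to the set in (ii). Any finite number of these intervals are disjoint for small $\epsilon$. Hence the omitted terms of the series satisfy $\sum|\zeta(u)/\gamma'(u)|\le M\tau(\delta)/2$. Letting $\delta\downarrow0$, we find that the series in \eqref{eq:L} converges absolutely and that
\[
L_N(c):=\sqrt N(\wh\lambda-\lambda)(c)\to L(c).
\]

\emph{Step 4: Parts (b) and (c).} We have
\[
E_0^{-1}(g)=\max\Big\{\frac g{p_0+c},\frac{g-c}{p_0-c}\Big\},\qquad
E_1^{-1}(g)=\min\Big\{\frac g{p_1-c},\frac{g+c}{p_1+c}\Big\}.
\]
Indexing $y$ by its pooled rank, $m_w(c)$ is therefore the maximum of a continuous function $\phi_w$ on $[0,1]\times\{1,2\}^2$. Each branch is a smooth function of $(G_0,G_1,p)$. So $\sqrt N(\wh\phi_w-\phi_w)$ converges uniformly to a continuous function $\dot\phi_w$, which is linear in $\G$. Near-maximizers of $\wh\phi_w$ approach the maximizers of $\phi_w$. As in \cite{FS}, it follows that for every $c\in[0,\Cb]$,
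\begin{equation}\label{eq:Z}
\sqrt N(\wh m-m)(c)\to Z(c):=\sum_w\Big[\Q_wm_w(c)+q_w\max_{\arg\max\phi_w}\dot\phi_w\Big].
\end{equation}
The left side is bounded uniformly in $c$ and large $N$, because $p_x>\Cb$.

At a regular $c$, then, $\Theta_N=\sqrt N(\wh\theta-\theta)$ converges to $\Theta$ uniformly in $t$. If $\lambda(c)>m(c)$, differentiating the truncated ratio that defines $\BF$ gives $B_N(c,\pl)\to B(c,\pl)$. If $\lambda(c)=m(c)\ne\pl$, then $B_N(c,\pl)=0$ eventually. This proves (b). By step 1, $B_N\to B$ almost everywhere, which proves (c).

\emph{Step 5: A reduction for part (d).} Let $\|\cdot\|$ be the $L^1$ norm on $J$ or on $J\times[0,1]$. For each $c$,
\begin{equation}\label{eq:area}
\int_0^1|\wh\BF-\BF|\,d\pl=\int_0^1|\wh\theta-\theta|\,dt,
\end{equation}
since both sides are the area between the same two monotone curves. So $\|B_N\|=\|\Theta_N\|$. These norms are bounded along each path, by \eqref{eq:M} and
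\begin{equation}\label{eq:layer}
\int_\R\big|\Leb\{\wh\gamma>c\}-\Leb\{\gamma>c\}\big|\,dc\le\int_0^1|\wh\gamma-\gamma|\,du .
\end{equation}
Since $\lambda>m$ almost everywhere, the substitution $\pl=\theta(c,t)$ gives $\|B\|=\|\Theta\|$. This is finite by Fatou's lemma.

If $f_N\to f$ almost everywhere and $f$ is integrable, then dominated convergence gives $\|f_N\|=\|f\|+\|f_N-f\|+o(1)$. Apply this to $B_N$ and $\Theta_N$, and use the bounded convergence in \eqref{eq:Z}. We obtain
\begin{equation}\label{eq:norms}
\|B_N\|-\|B\|=\|B_N-B\|+o(1)=\tfrac12\|L_N-L\|+o(1).
\end{equation}

\emph{Step 6: Sufficiency.} Suppose $\lambda$ is absolutely continuous on $J$. By lemma \ref{lem:rank} and the endpoint condition, the image of Lebesgue measure under $\gamma_w$, restricted to $J$, has a density $f_w$. By \eqref{eq:M},
\[
\sqrt N|\wh\lambda_w-\lambda_w|(c)\le\sqrt N\Leb\big\{u:|\gamma_w(u)-c|\le MN^{-1/2}\tn u^{-3/4}\big\}.
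\]
Fix $\delta$, let $h_N=M\delta^{-3/4}N^{-1/2}$, and split the ranks on the right into three groups.
\begin{itemize}
\item Ranks with $\tn u\le\delta$ contribute a function of $c$ with norm at most $2M\int_{\tn u\le\delta}\tn u^{-3/4}du$. This is small when $\delta$ is small.
\item Other ranks with $\gamma_w(u)\notin J$ contribute norm at most $2M\delta^{-3/4}\Leb\{0<\operatorname{dist}(\gamma_w,J)\le h_N\}$, which tends to zero.
\item The rest contribute at most $2M\delta^{-3/4}$ times the average of $f_w$ over $[c-h_N,c+h_N]$. These averages converge in $L^1$.
\end{itemize}
So $(L_N)$ is uniformly integrable on $J$. Vitali's theorem and \eqref{eq:norms} give $\|B_N-B\|\to0$.

\emph{Step 7: Necessity.} Suppose $B_N$ converges in distribution in $L^1$. By (c), the limit has the law of $B$, so $\|B_N\|\rightsquigarrow\|B\|$. Comparing the expectations of $\arctan\|B_N\|$ and $\arctan\|B\|$ in \eqref{eq:norms} shows that $\|L_N-L\|\to0$ in probability. Pass to a subsequence along which this holds almost surely.

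Let $f$ be continuous with compact support in $(c_1,c_2)$, and let $F'=f$. By \eqref{eq:M}, \eqref{eq:local}, and dominated convergence,
\[
\sqrt N\int f\,(\wh\lambda_w-\lambda_w)\,dc=\sqrt N\int_0^1\big[F(\wh\gamma_w)-F(\gamma_w)\big]du\to\int_0^1f(\gamma_w)\,\zeta_w\,du .
\]
Hence the signed measure $\nu(A)=\sum_wq_w\int\ind\{\gamma_w\in A\}\zeta_w\,du$ almost surely has the density $L-\sum_w\Q_w\lambda_w$ on $(c_1,c_2)$.

If $\lambda$ is not absolutely continuous on $J$, there are a null Borel set $A\subset(c_1,c_2)$ and a cell $w$ such that $D=\gamma_w^{-1}(A)$ has positive measure. The variable $\nu(A)$ is a sum of independent centered Gaussian terms, one for each cell. The influence function of $\int_D\zeta_w\,du$ within its cell is $Xg(V)$ plus a function of $V$, where
\[
g(v)=\int_D\frac{u-\ind\{v\le u\}}{\tn u}\,du .
\]
Conditioning on $V$, the variance of $\int_D\zeta_w\,du$ is at least $q_w^{-1}\int g^2r(1-r)\,dv$.

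A locally Lipschitz function has zero derivative almost everywhere on the preimage of a null set. Applied to $\gamma_w$, this gives $|r-p_1|=\gamma_w\le\Cb$, and so $0<r<1$, almost everywhere on $D$. Applied to $g$, whose derivative is $1/\tn v$ almost everywhere on $D$, it gives $g\ne0$ almost everywhere on $D$. The variance is therefore positive. This contradicts $\nu(A)=0$.
\end{proof}

The next lemma handles the sharp bound without a formula for it. It shows that a small error in the data distribution can be offset by a small amount of extra confounding.

\begin{lemma}\label{lem:stab}
Let $P$ and $P'$ be laws of $(Y,X)$, not necessarily continuous, and define $\theta^\sharp_P$ and $\theta^\sharp_{P'}$ by \eqref{eq:sharp}. Suppose $\min_xp_x\ge c+\eta$ and $0<a\le\eta/8$. If $|P'(A)-P(A)|\le a(P(A)+a)$ for all half-line events $A$, then
\[
\theta^\sharp_{P'}(c+4a,t)\le\theta^\sharp_P(c,t)+4a+8a/\eta .
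\]
\end{lemma}

\begin{proof}
We have $|p_x'-p_x|\le2a$, so $c+4a<\min_xp'_x$. Let $\rho=8a/\eta$, and let $S$ be a rank structure for $(p,c,t)$. Under a second law $S''$, let $U_1=U_0=U$ be uniform and
\[
S''(X=1\mid U)=p_1+(p_1'-p_1)/\rho+(c+\eta/2)\operatorname{sign}(U-\tfrac12).
\]
This lies in $[0,1]$ because $|p_1'-p_1|/\rho\le\eta/4$. Since $\rho\eta/2=4a$, the mixture $S'=(1-\rho)S+\rho S''$ is a rank structure for $(p',c+4a,t)$. Since $|E_x^S(u)-p_xu|\le c\tn u$,
\begin{equation}\label{eq:mix}
E_1^{S'}(u)\le E_1^S(u)+(p_1'-p_1)u-4a\tn u,\qquad
E_0^{S'}(u)\ge E_0^S(u)+(p_0'-p_0)u+4a\tn u .
\end{equation}

In the rest of this proof, $G_x'$ denotes the function $G_x$ under $P'$. Let $\tn u\ge a$, write $E=E_1^S(u)$, and suppose $G_1(y)\ge E$. If $u\le1/2$, then $E\le u$ gives
\[
G_1'(y)\ge(1-a)E-a^2\ge E-2au .
\]
If $u>1/2$, then $p_1-E\le1-u$ gives
\[
p_1'-G_1'(y)\le(1+a)(p_1-E)+a^2\le p_1-E+2a(1-u).
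\]
In both cases, \eqref{eq:mix} and $|p_1'-p_1|\le2a$ imply $G_1'(y)\ge E_1^{S'}(u)$. The same computation with the inequalities reversed shows that $G_0(y)<E_0^S(u)$ implies $G_0'(y)<E_0^{S'}(u)$.

Thus, at ranks with $\tn u\ge a$, replacing $(P,S)$ by $(P',S')$ weakly lowers the treated outcome and weakly raises the untreated outcome. The event that $\tn{U_1}<a$ or $\tn{U_0}<a$ has probability at most $4a$, and the component $S''$ has weight $\rho$. So the value of $S'$ exceeds that of $S$ by at most $4a+\rho$. Take the infimum over $S$.
\end{proof}

\begin{proof}[Proof of theorems \ref{thm:rate} and \ref{thm:band}]
\emph{Step 1: Coverage.} Let $\mathcal E$ be the event that $T_w\le\kappa_{n_w}$ in all nonempty cells and $\frac12\sum_w|\wh q_w-q_w|\le s_N$. The first condition fails with probability at most $4K\cdot\alpha/(8K)$. By Hoeffding's inequality for each subset of cells, the second fails with probability at most $2^Ke^{-2Ns_N^2}=\alpha/2$. So $\Prob(\mathcal E)\ge1-\alpha$.

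On $\mathcal E$, lemmas \ref{lem:rank} and \ref{lem:env} give $\lambda_w^L\le\lambda_w$ and $m_w^L\le m_w$ for all $c$ and $z$. The cell-level bounds lie in $[0,1]$, so replacing $\wh q$ by $q$ changes their average by at most $s_N$. Hence $\theta^L\le\theta$, which proves theorem \ref{thm:band}(a).

\emph{Step 2: A common representation.} Take a distribution in $\mathcal P_\eta$, and note that $K\le1/\eta$. Constants in steps 2 and 3 depend only on $(\eta,\alpha)$. By enlarging $k$ we may assume that $N$ is large. Then on $\mathcal E$ we have $n_w\ge\eta N/2$ and $\wh p_{x|w}\ge\Cb+\eta/2$.

Let $(\wt\theta,\wt\gamma_w)$ be either $(\wh\theta,\wh\gamma_w)$ or $(\theta^L,\wh\gamma_w-2\kappa_{n_w}\beta_{n_w})$. By lemmas \ref{lem:ep} and \ref{lem:env}, there is a constant $M$ such that on $\mathcal E$, for all $c,t,z$,
\begin{equation}\label{eq:rep}
|\wt\gamma_w-\gamma_w|\le M\beta_N,\qquad
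\Big|\wt\theta(c,t)-(1-t)\sum_wq_w\Leb\{\wt\gamma_w>c\}-t\,m(c)\Big|\le MN^{-1/2}.
\end{equation}

\emph{Step 3: Uniform rates.} We have $\beta_N(u)\le2N^{-1/3}$ when $\tn u\ge N^{-1/3}$. Hence
\[
\Leb\{\wt\gamma_w>c+2MN^{-1/3}\}\le\Leb\{\gamma_w>c\}+2N^{-1/3},
\]
and the same holds with the two curves exchanged. Since $m$ is nonincreasing, $\wt\theta$ is $kN^{-1/3}$-close to $\theta$.

Next, $\int_0^1\beta_N\le N^{-1/2}\int_0^1\tn u^{-3/4}du$. So \eqref{eq:rep} and \eqref{eq:layer}, with $\wt\gamma$ in place of $\wh\gamma$, give $\iint|\wt\theta-\theta|\,dt\,dc\le kN^{-1/2}$. For $\wh\BF$, apply \eqref{eq:area}. For the band, on $\mathcal E$ we have $\Leb\{t:\theta^L(c,t)\ge\pl\}\le\LB(c,\pl)\le\BF(c,\pl)$. Integrating over $\pl$ gives $\int|\LB-\BF|\,d\pl\le\int(\theta-\theta^L)\,dt$.

For the sharp bound, let $a=\max\{\kappa_n,1\}n^{-1/3}$ in a cell with $n$ observations. On $\mathcal E$, $|\wh P(A)-P(A)|\le a(P(A)+a)$ for all half-line events. For $a\le1/2$ this implies $P(A)\le2(\wh P(A)+a^2)$, and so $|\wh P(A)-P(A)|\le2a(\wh P(A)+2a)$. Apply lemma \ref{lem:stab} in both directions, with $2a$ and $\eta/2$ in place of $a$ and $\eta$. Monotonicity in $c$ lets us use a common shift in all cells. Averaging over cells shows that $\wh\theta^\sharp$ is $kN^{-1/3}$-close to $\theta^\sharp$.

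\emph{Step 4: A fixed distribution.} By lemmas \ref{lem:ep} and \ref{lem:env}, \eqref{eq:rep} holds with $M=O_p(1)$, whether or not $\mathcal E$ occurs. Let $J$ be as in theorem \ref{thm:rate}(c). There is $\delta>0$ such that each $\gamma_w(u)$ is bounded away from $J$ on $\{\tn u\le\delta\}$. On that set, $\wt\gamma_w$ and $\gamma_w$ lie on the same side of $J$ unless $\tn u=O_p(N^{-2/3})$. Elsewhere, $|\wt\gamma_w-\gamma_w|\le M\delta^{-3/4}N^{-1/2}$. So $\wt\theta$ is $O_p(N^{-1/2})$-close to $\theta$ on $J$.

Finally, at a regular $c$, conditions (i) and (ii) give $\Leb\{u:|\gamma_w(u)-c|\le\epsilon\tn u^{-3/4}\}=O(\epsilon)$. By \eqref{eq:rep}, $\sup_t|\theta^L(c,t)-\theta(c,t)|=O_p(N^{-1/2})$. The function $\theta(c,\cdot)$ is affine with slope $m(c)-\lambda(c)<0$. Hence $\sup_{\pl}|\LB-\BF|\le\sup_t|\theta^L-\theta|/(\lambda(c)-m(c))$, which proves theorem \ref{thm:band}(c).
\end{proof}

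\subsection*{Proofs for section \ref{sec:ex}}

\begin{proof}[Proof of theorem \ref{thm:lower}]
Let $\varphi:\R\to[0,1]$ be smooth, supported in $[1,4]$, and equal to one on $[2,3]$. For a constant $s>0$, put $\delta=sN^{-1/3}$. Under $P_N$, keep $Y$ uniform and replace $R(u)$ by $R(u)-\delta u\varphi(u/\delta)$. Then $p_1=1/2$ and
\[
\gamma_N(u)=\gamma(u)+\delta\varphi(u/\delta).
\]
The change in $r$ is $O(\delta)$, is supported on $[\delta,4\delta]$, and has a derivative bounded uniformly in $\delta$. Under $P_0$ we have $r\in[5/16,11/16]$. So for large $N$ the densities $2r$ and $2(1-r)$ under $P_N$ have the stated properties.

The $\chi^2$ divergence for one observation is at most $C\delta^3$, where $C$ depends only on $\varphi$. For the whole sample, therefore,
\begin{equation}\label{eq:chi}
1+\chi^2\big(P_N^{\otimes N}\,\|\,P_0^{\otimes N}\big)\le e^{Cs^3}.
\end{equation}
On $[2\delta,3\delta]$ we have $\gamma<d$ and $\gamma_N\ge d-3d\delta+\delta>d+\delta/2$. Below, $\lambda$ refers to $P_0$ and $\lambda_N$ to $P_N$.

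\emph{Part (a).} Since $\gamma'\ge d$ on $(1/2,1)$, we have $\lambda(d+h)\ge\lambda(d)-h/d$ for $h\ge0$. Let $\epsilon=d\delta/4$. Because $\gamma_N\ge\gamma$,
\[
\lambda_N(d+2\epsilon)\ge\lambda(d+2\epsilon)+\delta\ge\lambda(d)+\delta/2>\lambda(d)+2\epsilon .
\]
A function $f$ that is $\epsilon$-close to $\theta$ under both distributions would satisfy
\[
\lambda_N(d+2\epsilon)\le f(d+\epsilon,0)+\epsilon\le\lambda(d)+2\epsilon ,
\]
a contradiction. So the two events on which an estimator succeeds are disjoint. If each had probability at least $1-\alpha$ under its own distribution, the total variation distance between the two sample laws would be at least $1-2\alpha$. This contradicts \eqref{eq:chi} when $s$ is small. The argument uses only $t=0$, where $\theta^\sharp=\theta$ by theorem \ref{thm:sharp}.

\emph{Part (b).} MP's support and density conditions hold by inspection. For MP-A6, take $c=d$. The function $y_1-y_0$ extends analytically across the endpoints of each of $[0,1/2]$ and $[1/2,1]$. It vanishes at $0$ and $1$ but not at $1/2$, so it has finitely many critical points. Its only zero in $(0,1)$ is $\sqrt3-1$, where its derivative is nonzero by \eqref{eq:mvt}. MP-A6 also restricts the function obtained by putting $-d$ in place of $d$. That function has finitely many critical points for the same reason, and it has no zero in $(0,1)$ because $\gamma>0$. So MP-A6 holds. Moreover,
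\[
m(d)\le m(0)=4\max_u\tn u\gamma(u)\le3d/2<1/4<2-\sqrt3=\lambda(d),
\]
and hence $0<\BF(d,1/4)<1$.

By lemma \ref{lem:ep}, $T_w\le36$ with probability at least $1/2$ under any distribution. Take $s=300$. On that event under $P_N$, lemma \ref{lem:env} gives $|\wh\gamma-\gamma_N|\le144N^{-1/3}<\delta/2$ on $[2\delta,3\delta]$. So the event
\[
A_N=\{\wh\gamma>d\text{ throughout }[2\delta,3\delta]\}
\]
has probability at least $1/2$ under $P_N$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, it has probability at least $e^{-Cs^3}/4$ under $P_0$.

Under $P_0$, we have $\gamma<d$ on $(0,1/2]$. On $(1/2,1)$ we have $\gamma'\ge d$ and $\gamma(1-)=3d/2$. By lemma \ref{lem:env}, the ranks above $1/2$ therefore contribute $O_p(N^{-1/2})$ to $\wh\lambda(d)-\lambda(d)$. On $A_N$ it follows that
\[
\wh\lambda(d)-\lambda(d)\ge\delta-O_p(N^{-1/2}),\qquad \wh m(d)-m(d)=O_p(N^{-1/2}).
\]
The frontier at $\pl=1/4$ is nondecreasing in $\lambda$. Near the true values it is smooth in $(\lambda,m)$, with derivative $(1/4-m)/(\lambda-m)^2>0$ in $\lambda$. This proves the claim.
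\end{proof}

\end{document}
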